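# Efficient composite likelihood in any dimension by extrapolation in the sampling parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite likelihood avoids an intractable joint density, but it loses efficiency and it violates the information identity. It is shown that both defects can be made arbitrarily small, uniformly in the number $d$ of variables, with weights that do not depend on the model. The weights come from the log-likelihood of a randomly thinned observation, extrapolated from sampling parameter zero to sampling parameter one. With margins of order $k$, the loss of efficiency decreases geometrically in $k$ for all well-conditioned Gaussian models, and for Gaussian copula models of counts with summable dependence. In the Gaussian case the optimal rate is found exactly, and nonnegative weights are shown to fail at every order $o(d)$. For counts, a randomized version has efficiency arbitrarily close to one, and the number of marginal probabilities it evaluates is linear in $d$.

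*Keywords:* composite likelihood; efficiency; Gaussian copula; multivariate count data; randomization.

## 1 Introduction

Composite likelihoods are weighted sums of low-dimensional log-likelihoods (Varin et al., 2011). Their estimators are usually inefficient, and their standard errors need a sandwich correction. Mazo et al. (2024) keep each term of the pairwise likelihood with probability $\pi$. This lowers the cost and, as $\pi\to0$, removes the correction, but the variance then grows like $1/\pi$. We ask whether a randomized composite likelihood can be cheap, calibrated and efficient at once, however many variables there are.

Exact efficiency is known in special exponential families (Mardia et al., 2009). Elsewhere it is improved by fitting the weights to the model (Lindsay et al., 2011; Huang and Ferrari, 2021; Nikoloulopoulos, 2022) or by conditioning on spatial neighbors (Vecchia, 1988). The closest constructions to ours are those of Cox and Reid (2004) and Lindsay et al. (2011), who subtract a multiple of the univariate log-likelihoods from the pairwise one. In learning theory, Chandrasekaran et al. (2026) use random erasure to prove that noise-stable functions of weakly dependent variables have low-degree approximations. Those approximations depend on the distribution and are not composite likelihoods. To our knowledge, no model-free weighting has been shown to approach full efficiency uniformly in $d$.

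Our starting point is to sample variables instead of pairs. The average log-likelihood of the sampled variables is a polynomial in the sampling parameter. Its first $k$ coefficients involve margins of order at most $k$, and its value at one is the full log-likelihood. Recovering such a value through a conformal change of variable is a classical summation method, which Barvinok (2016) applies to partition functions. The work lies in bounding the score of this polynomial at complex sampling parameters, independently of $d$.

Section 2 defines the weights. Sections 3 and 4 treat Gaussian and count models, and Section 5 concludes. The proofs are in Sections A–D.

## 2 The extrapolated composite likelihood

### 2.1 Accuracy of a composite likelihood

Let $X=(X_1,\dots,X_d)$ follow a model with parameter $\theta\in\mathbf R^p$, true value $\theta_0$ and nonsingular Fisher information $\mathcal I$. For $A\subset[d]=\{1,\dots,d\}$, let $\ell_A$ be the log density of $X_A$, with $\ell_\emptyset=0$.

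A dot denotes the derivative at $\theta_0$ in an arbitrary direction $h\in\mathbf R^p$, and $\|\cdot\|$ is the $L_2$ norm. Put $s_A=\dot\ell_A$ and $s=s_{[d]}$, so that $\|s\|^2=h^\top\mathcal Ih$. In our models, $\mathrm E\,s=0$ and $s_A=\mathrm E(s\mid X_A)$.

A composite likelihood of order $k$ is a sum $\ell=\sum_{|A|\le k}w_A\ell_A$. The weights are real, and may be random if independent of $X$. Its sensitivity, variability and Godambe information are
$$H=\mathrm E\,\nabla\ell\,\nabla\ell_{[d]}^\top,\qquad J=\mathrm E\,\nabla\ell\,\nabla\ell^\top,\qquad \mathcal G=HJ^{-1}H .$$
We say that $\ell$ is *$\varepsilon$-accurate* if $\|\dot\ell-s\|\le\varepsilon\|s\|$ for every $h$.

**Proposition 1.** *If $\ell$ is $\varepsilon$-accurate and $\varepsilon\le1/2$, then*
$$\mathcal G\succeq(1-\varepsilon^2)\,\mathcal I,\qquad (1-3\varepsilon)H\preceq J\preceq(1+3\varepsilon)H .$$

For $n\to\infty$ independent observations, under the usual regularity conditions, a consistent local maximizer has asymptotic variance $\mathcal G^{-1}/n$. The likelihood ratio statistic tends to a sum of $\chi^2_1$ variables weighted by the eigenvalues of $H^{-1}J$. An accurate composite likelihood is therefore nearly efficient, and its unadjusted intervals and tests are nearly correct.

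### 2.2 The weights

Define $\Delta_A=\sum_{B\subset A}(-1)^{|A\setminus B|}\ell_B$, so that $\ell_B=\sum_{A\subset B}\Delta_A$. Keep each variable independently with probability $t$. The average log-likelihood of the retained variables is
$$\sum_Bt^{|B|}(1-t)^{d-|B|}\ell_B=\sum_At^{|A|}\Delta_A. \tag{1}$$

Stopping the last sum at $|A|=2$, with $t=1$, gives the Hoeffding-type combination of Lindsay et al. (2011). Stopping it later does not converge in general (Remark A.1), so we damp it. Fix $L>1$ and let $N_1,N_2,\dots$ be independent with the logarithmic distribution
$$P(N_i=m)=\frac{(1-1/L)^m}{m\log L},\qquad m\ge1 .$$
The *extrapolated composite likelihood* is
$$\ell^{k,L}=\sum_{1\le|A|\le k}c_{|A|}\Delta_A,\qquad c_j=P(N_1+\dots+N_j\le k). \tag{2}$$
A margin of order $m$ thus has weight $\sum_{j=m}^k(-1)^{j-m}\binom{d-m}{j-m}c_j$.

## 3 Gaussian models

Let $\mathcal M(\kappa)$, $\kappa>1$, be the class of smooth models $N(\mu(\theta),\Sigma(\theta))$ in which $\Sigma(\theta_0)$ has condition number at most $\kappa$. No sparsity or ordering of the variables is assumed. Throughout, $C$ and $L_0$ depend on $\kappa$ only.

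**Theorem 1.** *Let $L\ge L_0$. For all $k$, $d$ and $p$, and every model in $\mathcal M(\kappa)$, the composite likelihood $\ell^{k,L}$ is $\varepsilon$-accurate with*
$$\varepsilon=CL\,e^{-k/(3L)}. \tag{3}$$

The choice $L=\log k$ gives a single table of weights that serves every $\kappa$ once $k$ is large.

The best rate that model-free weights can achieve is identified next. Let
$$e_k(\kappa)=\sup_d\ \inf_w\ \sup\,(1-\mathcal G/\mathcal I).$$
The infimum is over all nonrandom weights $(w_A)_{|A|\le k}$, and the inner supremum is over the one-parameter models of dimension $d$ in $\mathcal M(\kappa)$. We set $\mathcal G=0$ if $J=0$.

**Theorem 2.** *Put $R=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Then $e_k(\kappa)^{1/k}\to\rho^2$ as $k\to\infty$, where*
$$\rho=\left(\frac{\sum_{n\in\mathbf Z}R^{-2(n+1/2)^2}}{\sum_{n\in\mathbf Z}R^{-2n^2}}\right)^2<1 .$$

For instance, $\rho^2\approx0.38$ if $\kappa=2$ and $\rho^2\approx0.84$ if $\kappa=4$. Negative weights are essential, as the next result shows.

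**Proposition 2.** *Let $d\to\infty$ along powers of two and let $k=o(d)$. There are matrices $\Sigma$ of condition number $\kappa$ with the following property. For any nonnegative weights of order $k$, even ones depending on $\Sigma$, some model $N(\theta b,\Sigma)$ has $\mathcal G/\mathcal I\le4\kappa/(1+\kappa)^2+o(1)$.*

This is the worst-case efficiency of ordinary least squares, which ignores the dependence altogether.

## 4 Gaussian copula models for count data

Let $Z\sim N(0,\Sigma(\theta))$, with variances $\sigma_j^2$ that do not depend on $\theta$, and let
$$X_j=F_j^{-1}\{\Phi(Z_j/\sigma_j);\theta\}.$$
Each $F_j$ is a distribution function on the nonnegative integers, with fixed support, smooth probabilities and centered score $s_j$. The likelihood is a $d$-dimensional normal integral. Write $\Omega=\Sigma(\theta_0)^{-1}$. The scale of $Z$ is arbitrary, and one constant $\kappa$ is used in all the assumptions.

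**Assumption 1.** We have $\Omega\succeq\mathrm{Id}$, and $\max_j\sum_l|\Omega_{jl}|e^{\varrho(j,l)}\le\kappa$ for some pseudometric $\varrho$ on $[d]$. Moreover, one of the following holds:

(a) $\Omega_{jj}-\sum_{l\ne j}|\Omega_{jl}|\ge1$ for all $j$ (one may then take $\varrho=0$);

(b) every ball of radius $r$ has at most $\kappa(1+r)^\kappa$ points.

**Assumption 2.** For every $h$, $\ \sum_j(\sum_l|\dot\Sigma_{jl}|)^2\le\kappa\sum_{j,l}\dot\Sigma_{jl}^2$.

**Assumption 3.** For every $j$ there is $x_j$ with $1/\kappa\le F_j(x_j;\theta_0)\le1-1/\kappa$. For every $j$ and $h$, $\ |s_j|\le\kappa\|s_j\|(1+Z_j^2)$ almost surely.

Assumption 1 does not require small correlations. Case (a) covers proper conditional autoregressions on graphs of bounded degree. Case (b) covers well-conditioned finite-range Markov fields on a lattice.

Assumption 2 holds when the rows of $\dot\Sigma$ are uniformly summable and $\sum\dot\Sigma_{jl}^2$ is of order $d$, as for $\Sigma_{jl}\propto\theta^{|j-l|}$. Assumption 3 holds for Poisson margins, with or without covariates, if the means stay in a compact subset of $(0,\infty)$. Indeed, $s_j$ is then affine in $X_j$, and exponential tails give $X_j=O(1+Z_j^2)$.

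**Theorem 3.** *Under Assumptions 1–3, for $L\ge L_0$ and all $k$, $d$ and $p$, the composite likelihood $\ell^{k,L}$ is $\varepsilon$-accurate with $\varepsilon$ given by (3).*

The sum (2) has of the order of $d^k$ terms, so we sample them. As in Mazo et al. (2024), draw independent Bernoulli variables $W^{(A)}$, afresh for each observation. Their parameters $\pi_A>0$ now depend on $A$. Each observation contributes
$$\ell^{\mathrm R}=\sum_{1\le|A|\le k}\frac{W^{(A)}}{\pi_A}\,c_{|A|}\Delta_A .$$

**Theorem 4.** *Under Assumptions 1–3, for every $\varepsilon\in(0,1/2]$ there are $k\le C\log(1/\varepsilon)$ and probabilities $\pi_A$ such that $\ell^{\mathrm R}$, with $L=L_0$, is $\varepsilon$-accurate. It evaluates on average at most $p^2d\,\varepsilon^{-C}$ marginal probabilities per observation.*

For fixed $p$ and $\varepsilon$, this is a vanishing fraction of the $d(d-1)/2$ terms of the pairwise likelihood. Yet the efficiency relative to the *full* likelihood is at least $1-\varepsilon^2$, and the information identity holds up to a factor $1\pm3\varepsilon$.

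## 5 Conclusions

In the models above, the inefficiency and miscalibration of composite likelihood come from the choice of weights, and one choice repairs both. The results have several limits.

- They concern first-order theory at $\theta_0$. With negative weights, $\theta_0$ is only guaranteed to be a local maximizer of the expected criterion.
- The constants deteriorate quickly with $\kappa$. By Theorem 2 this is unavoidable for Gaussian models.
- The $\pi_A$ depend on $\theta_0$, and the cost of computing and drawing the design is not counted. A wrong choice inflates the variance but leaves the score unbiased.
- Exchangeable and factor models with fixed correlations, where $\kappa$ grows with $d$, are not covered uniformly. Neither are count models with nonsummable dependence or with directions that violate Assumption 2.

## A Proofs of the theorems

The derivative of (1) is a polynomial with values in $L_2$,
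$$S(t)=\sum_At^{|A|}\dot\Delta_A=\sum_{j\ge1}S_jt^j,\qquad S(1)=s .$$
For $r>1$, let $\mathcal E_r$ be the ellipse $\{t\in\mathbf C:|t|+|1-t|<(r+r^{-1})/2\}$. For $t,u\in[0,1]$, let $\Psi(t,u)$ be the smaller root of
$$(\kappa-1)\Psi^2-\{1+(\kappa-1)(t+u)\}\Psi+\kappa tu=0. \tag{4}$$
This is the copula of Plackett (1965). The proofs rest on five lemmas, which are proved in Sections C and D.

**Lemma A.1.** *Let $\varphi$ be analytic on $|z|<b$, where $b>1$, with $\varphi(0)=0$ and $\varphi(1)=1$. Let $c_j$ be the sum of the Taylor coefficients of $\varphi^j$ of degree at most $k$. If $\|S\circ\varphi\|\le M$ on this disc, then $\|\sum_{j\le k}c_jS_j-s\|\le Mb^{-k}/(b-1)$.*

**Lemma A.2.** *In $\mathcal M(\kappa)$, if $1<r<R$, then $\|S(t)\|\le C(\kappa,r)\|s\|$ on $\mathcal E_r$.*

**Lemma A.3.** *Let $r>R$, and let $f$ be analytic on $\mathcal E_r$ with $|f|\le1$ and $f(0)=0$. Then $f(t)=\int_{[0,1]}\Psi(t,u)\,\nu(\mathrm du)$ on $[0,1]$, for a complex measure $\nu$ of total variation at most $C(\kappa,r)$.*

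**Lemma A.4.** *Let $Z\sim N(0,\Omega^{-1})$ with $\mathrm{Id}\preceq\Omega\preceq\kappa\,\mathrm{Id}$. If $f,f_1,\dots,f_d$ are square integrable functions of $Z$ and $f_j$ does not depend on $Z_j$, then $\operatorname{Var}f\le\kappa\sum_j\|f-f_j\|^2$.*

For disjoint sets $A\neq\emptyset$ and $B$, put $D_As_B=\sum_{A'\subset A}(-1)^{|A\setminus A'|}s_{B\cup A'}$.

**Lemma A.5.** *Under Assumptions 1–3 there is $C_0=C_0(\kappa)\ge1$ and, for each $h$, there are numbers $\Gamma(A)\ge0$ such that*
$$\max_B\|D_As_B\|\le C_0^{|A|}\Gamma(A),\qquad \sum_i\Big(\sum_{A\ni i}\Gamma(A)\Big)^2\le\|s\|^2 .$$

### Proof of Theorem 1

The weights (2) are those of Lemma A.1 for
$$\varphi(z)=\mathrm E\,z^{N_1}=-\log\{1-(1-1/L)z\}/\log L .$$
Take $b=1+1/(2L)$. If $|z|<b$, then $(1-1/L)|z|<1-1/(2L)$. Hence $\varphi(z)\log L$ has real part in $[-\log2,\log 2L]$ and imaginary part in $[-\pi/2,\pi/2]$. It follows that $\varphi(z)$ lies within $2/\log L$ of $[0,1]$.

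For $L\ge L_0$ this neighborhood is contained in $\mathcal E_{\sqrt R}$. Lemmas A.1 and A.2 give (3), because $\log b\ge1/(3L)$. □

### Proof of Theorem 2

Let $\chi_r$ map $\mathcal E_r$ conformally onto the unit disc, with $\chi_r(0)=0$ and $\rho_r:=\chi_r(1)>0$. Schwarz's map of this ellipse sends the foci to $\pm\sqrt m$, where $m$ is the elliptic modulus of nome $r^{-4}$ (Nehari, 1952, Chapter VI). Thus $\rho_r=2\sqrt m/(1+m)$, which by Landen's transformation is the modulus of nome $r^{-2}$. In particular, $\rho_r$ is continuous in $r$ and $\rho_R=\rho$.

*Upper bound.* For $r<R$, apply Lemmas A.1 and A.2 to $\varphi(z)=\chi_r^{-1}(\rho_rz)$, whose coefficients are real. Proposition 1 gives $e_k=O(\rho_r^{2k})$. Let $r\uparrow R$.

*Lower bound.* Fix $k$ and suppose that $e_k<\varepsilon^2\le1/4$. For each $d$, choose weights whose loss is at most $\varepsilon^2$.

Let $\Sigma_A^{-1}$ be the inverse of the submatrix $\Sigma_A$, padded with zeros. Then $Q_A=\Sigma^{1/2}\Sigma_A^{-1}\Sigma^{1/2}$ is an orthogonal projection of rank $|A|$. Put $T=\sum w_AQ_A$. In the model $N(\theta\Sigma^{1/2}a,\Sigma)$,
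$$\frac{\mathcal G}{\mathcal I}=\frac{(a^\top Ta)^2}{|a|^2|Ta|^2}. \tag{5}$$
This is positive for all $a\ne0$, so $T$ is definite. By Kantorovich's inequality and its equality case, the minimum of (5) is $4\lambda_{\min}\lambda_{\max}/(\lambda_{\min}+\lambda_{\max})^2$, in terms of the extreme eigenvalues of $T$.

The trace $\sum w_A|A|$ of $T$ does not depend on $\Sigma$, and we rescale the weights so that it equals $d$. Then $\lambda_{\min}\le1\le\lambda_{\max}$ and $\lambda_{\max}/\lambda_{\min}\le(1+\varepsilon)/(1-\varepsilon)$. Therefore, for every admissible $\Sigma$,
$$\|T-\mathrm{Id}\|_{\mathrm{op}}\le4\varepsilon. \tag{6}$$

Take $\Sigma=\mathrm{Id}+(\kappa-1)\Pi$, where $\Pi$ is a uniformly distributed projection of rank $\lfloor ud\rfloor$. The number
$$d^{-1}\mathrm E\operatorname{tr}(\Pi Q_A)=d^{-1}\mathrm E\operatorname{tr}\big[\kappa\Pi_A\{\mathrm{Id}+(\kappa-1)\Pi_A\}^{-1}\big] \tag{7}$$
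depends on $A$ only through $|A|$. Let $\Psi^{(d)}(t,u)=\sum_j\Psi^{(d)}_j(u)t^j$ be its average when each index belongs to $A$ independently with probability $t$. By Möbius inversion, (7) equals $\sum_{j\le|A|}\binom{|A|}j\binom dj^{-1}\Psi_j^{(d)}(u)$. Hence (6) provides numbers $c_j^{(d)}$, free of $u$, such that
$$\Big|\sum_{j=1}^kc_j^{(d)}\Psi_j^{(d)}(u)-\frac{\lfloor ud\rfloor}d\Big|\le4\varepsilon. \tag{8}$$

We now use the limit law for two random projections (Wachter, 1980; Voiculescu et al., 1992). If $|A|/d\to t$, the spectral distribution of the padded matrix $\Pi_A$ tends to a law $\mu$ whose transform $\psi=\int zx(1-zx)^{-1}\mu(\mathrm dx)$ satisfies
$$z(t+\psi)(u+\psi)=\psi(1+\psi).$$
At $z=1-\kappa$, this says that the limit $-\kappa\psi/(\kappa-1)$ of (7) solves (4). The limit is at most $\min(t,u)$, so it is $\Psi(t,u)$.

By Lemma A.2, the polynomials $\Psi^{(d)}(\cdot,u)$ are bounded on $\mathcal E_{\sqrt R}$, uniformly in $d$ and $u$. By Vitali's theorem, $\Psi(\cdot,u)$ has the same bound, and $\Psi_j^{(d)}(u)$ tends to its Taylor coefficient $\Psi_j(u)$.

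Lemma A.3, applied to multiples of $t,\dots,t^k$, shows that $\Psi_1,\dots,\Psi_k$ are linearly independent. Evaluating (8) at $k$ suitable points shows that the $c_j^{(d)}$ are bounded in $d$. Any limit point $(c_j)$ satisfies $|\sum_jc_j\Psi_j(u)-\Psi(1,u)|\le4\varepsilon$ for all $u$. Integrate this against $\nu$. For every $f=\sum f_jt^j$ as in Lemma A.3, we get
$$\Big|\sum_{j=1}^kc_jf_j-f(1)\Big|\le4\varepsilon\,C(\kappa,r). \tag{9}$$
For $f=\chi_r^{k+1}$ the left side is $\rho_r^{k+1}$. Thus $\liminf e_k^{1/k}\ge\rho_r^2$. Let $r\downarrow R$. □

**Remark A.1.** If $\kappa>2$, some $t_0\in(-1,0)$ lies outside the closure of $\mathcal E_R$. The Taylor partial sums of $t/(t-t_0)$ at $t=1$ tend to infinity in modulus. By (9), the undamped choice $c_j=1$ has worst-case loss at least $1/4$ for all large $k$.

### Proof of Theorem 3

For $z\in\mathbf C^d$, let $\bar s(z)=\sum_Bs_B\prod_{j\in B}z_j\prod_{j\notin B}(1-z_j)$. Then $S(t)=\bar s(t\mathbf 1)$ is centered. Setting $z_i=0$ removes its dependence on $Z_i$ and changes it by $t\,\partial_i\bar s(t\mathbf 1)$.

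Let $t_0\in[0,1]$ and $|t-t_0|\le1/C_0$. Since $\bar s$ is affine in each variable,
$$\partial_i\bar s(t\mathbf 1)=\sum_{A\ni i}(t-t_0)^{|A|-1}\partial_A\bar s(t_0\mathbf 1),\qquad \partial_A=\prod_{j\in A}\partial_j .$$
Each $\partial_A\bar s(t_0\mathbf 1)$ is a convex combination of the $D_As_B$. Lemmas A.4 and A.5 give
$$\|S(t)\|^2\le4\kappa\sum_i\Big(C_0\sum_{A\ni i}\Gamma(A)\Big)^2\le4\kappa C_0^2\|s\|^2 .$$
Conclude as in Theorem 1, with $\log L_0=2C_0$. □

### Proof of Theorem 4

Choose $k\le C\log(1/\varepsilon)$ so that $\ell^{k,L_0}$ is $\varepsilon/2$-accurate. By independence,
$$\|\dot\ell^{\mathrm R}-s\|^2=\|\dot\ell^{k,L_0}-s\|^2+\sum_{|A|\le k}(\pi_A^{-1}-1)c_{|A|}^2\|\dot\Delta_A\|^2 .$$
The last sum is a nonnegative quadratic form in $h$, and $\dot\Delta_A=D_As_\emptyset$.

Take a basis $h_1,\dots,h_p$ that is orthonormal for $\mathcal I$, with associated numbers $\Gamma_1,\dots,\Gamma_p$. By Lemma A.5 and the Cauchy–Schwarz inequality, $\sum_A\Gamma_e(A)\le\sqrt d$. Put
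$$\pi_A=\min\Big\{1,\ 2^{-d}+\beta\sum_e\Gamma_e(A)\Big\},\qquad \beta=2p\sqrt d\,C_0^{2k}\varepsilon^{-2}.$$
At $h_e$ the quadratic form is at most $C_0^{2k}\sqrt d/\beta=\varepsilon^2/(2p)$. Bounding it by its trace, it is at most $\varepsilon^2\|s\|^2/2$ at every $h$. So $\ell^{\mathrm R}$ is $\varepsilon$-accurate.

Each $\Delta_A$ needs at most $2^k$ marginal probabilities, and $2^k\sum_A\pi_A\le2^k(1+\beta p\sqrt d)\le p^2d\,\varepsilon^{-C}$. □

## B Proofs of the propositions

### Proof of Proposition 1

The matrix $H=\sum_A(\mathrm Ew_A)\,\mathrm E\nabla\ell_A\nabla\ell_A^\top$ is symmetric. The number $h^\top(\mathcal I-\mathcal G)h$ is the squared distance from $s$ to the span of the components of $\nabla\ell$. It is therefore at most $\varepsilon^2\|s\|^2$.

Moreover, $h^\top Hh=\mathrm E\,\dot\ell s\ge(1-\varepsilon)\|s\|^2$ and $|h^\top(J-H)h|=|\mathrm E\,\dot\ell(\dot\ell-s)|\le\varepsilon(1+\varepsilon)\|s\|^2$. Finally, $(1+\varepsilon)/(1-\varepsilon)\le3$. □

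### Proof of Proposition 2

Let $U$ be the Sylvester–Hadamard matrix divided by $\sqrt d$. The projections $\Pi_\pm=(\mathrm{Id}\pm U)/2$ have rank $d/2$. Take $\Sigma=\kappa\Pi_++\Pi_-$. Then
$$2\operatorname{tr}(\Pi_+Q_A)=\kappa\operatorname{tr}\{\Sigma_A^{-1}(\mathrm{Id}+U_A)\},\qquad 2\operatorname{tr}(\Pi_-Q_A)=\operatorname{tr}\{\Sigma_A^{-1}(\mathrm{Id}-U_A)\}.$$
We have $\operatorname{tr}\Sigma_A^{-1}\ge|A|/\kappa$, and the Cauchy–Schwarz inequality gives $|\operatorname{tr}(\Sigma_A^{-1}U_A)|\le|A|^{3/2}/\sqrt d$. The ratio of the two displayed traces is thus $\kappa+o(1)$, uniformly in $1\le|A|\le k$.

Summing with nonnegative weights shows that $T$ is singular or has condition number at least $\kappa-o(1)$. Minimizing (5) completes the proof. □

## C Proofs of Lemmas A.1–A.4

### Proof of Lemma A.1

Write $S\circ\varphi=\sum_ma_mz^m$. Then $\sum_ma_m=s$ and $\sum_{m\le k}a_m=\sum_{j\le k}c_jS_j$. Cauchy's estimate gives $\|a_m\|\le Mb^{-m}$. □

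### Proof of Lemma A.2

Scale $\Sigma$ so that its spectrum lies in $[1,\kappa]$, and let $Y=\Sigma^{-1/2}(X-\mu)$. The score is $s=a^\top Y+Y^\top BY-\operatorname{tr}B$ for a vector $a$ and a symmetric matrix $B$, and $\|s\|^2=|a|^2+2\operatorname{tr}B^2$. The score $s_A$ has the same form, with $Q_Aa$ and $Q_ABQ_A$.

The Chebyshev expansion on $[1,\kappa]$ is $1/x=\sum_np_n(x)$, where $p_n$ has degree $n$ and $|p_n|\le2R^{-n}$ on that interval. Let $P$ be the diagonal matrix of the indicators of $A$. Then
$$Q_A=\sum_n\Sigma^{1/2}P\,p_n(P\Sigma P)P\,\Sigma^{1/2}.$$
The $n$th term has degree at most $n+1$ in the indicators, and operator norm at most $2\kappa R^{-n}$.

Substitute this in $s_A$, group the terms by total index, and average over $A$. This writes $S$ as a sum of polynomials in $t$. The $n$th has degree at most $n+2$, and norm at most $C(n+1)R^{-n}\|s\|$ on $[0,1]$. By Bernstein's inequality, its norm on $\mathcal E_r$ is at most $r^{n+2}$ times this bound. The series converges for $r<R$. □

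### Proof of Lemma A.3

Put $x=2t-1$, $y=2u-1$, $a=(\kappa+1)/(\kappa-1)$ and $D=x^2+y^2-2axy+a^2-1$. Solving (4) shows that $\Psi+\sqrt D/4$ is affine in $(t,u)$. Hence
$$\partial_t\partial_u\Psi=(a^2-1)(a-xy)D^{-3/2}=-(a^2-1)\,\partial_aD^{-1/2}.$$

Let $P_n$ be the Legendre polynomials. Heine's formula (Whittaker and Watson, 1927, Chapter XV) states that
$$\frac1{a-z}=\sum_n(2n+1)q_n(a)P_n(z),\qquad q_n(a)=\int_0^\infty\big(a+\sqrt{a^2-1}\cosh v\big)^{-n-1}\mathrm dv .$$
Put $z=xy+\sqrt{(1-x^2)(1-y^2)}\cos\phi$ and average over $\phi$. By the addition theorem, $D^{-1/2}=\sum(2n+1)q_n(a)P_n(x)P_n(y)$. Therefore
$$\partial_t\partial_u\Psi=\sum_n(2n+1)\lambda_nP_n(x)P_n(y),\qquad\lambda_n=-(a^2-1)q_n'(a)>0 .$$

Fix $R<r_1<r_2<r$. Since $a+\sqrt{a^2-1}=R$, the integral for $q_n$ gives $1/\lambda_n=O(r_1^n)$. By analyticity, $f'(t)=\sum\alpha_nP_n(x)$ with $\alpha_n=O(r_2^{-n})$, uniformly in $f$. As $|P_n|\le1$ and $|P_n'|\le n^2$, the function $m(u)=\sum\alpha_n\lambda_n^{-1}P_n(y)$ and its derivative are bounded by a constant $C(\kappa,r)$.

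Orthogonality gives $f'(t)=\int_0^1m(u)\,\partial_t\partial_u\Psi\,\mathrm du$. Integrating in $t$, and then by parts in $u$, yields
$$f(t)=m(1)\Psi(t,1)-\int_0^1\Psi(t,u)m'(u)\,\mathrm du.\qquad\square$$

### Proof of Lemma A.4

This is the spectral gap of the Gaussian Gibbs sampler (Amit, 1996), and we recall the argument. Write $Z=\Omega^{-1/2}Y$ and $u_j=\Omega^{1/2}e_j/\sqrt{\Omega_{jj}}$, so that $\sum u_ju_j^\top\succeq\mathrm{Id}/\kappa$.

Identify the Hermite polynomials in $Y$ of degree $n\ge1$ with symmetric tensors. Conditioning on $(Z_l)_{l\ne j}$ acts on them as $(\mathrm{Id}-u_ju_j^\top)^{\otimes n}$, which is at most $(\mathrm{Id}-u_ju_j^\top)\otimes\mathrm{Id}^{\otimes(n-1)}$. Summing over $j$ gives $\sum_j\mathrm E\operatorname{Var}(f\mid Z_l,\,l\ne j)\ge\operatorname{Var}f/\kappa$. □

## D Bound on the mixed differences

We prove Lemma A.5. Each score is written as a mean along a Langevin diffusion, and the paths are differentiated with respect to the sampling indicators. At first order this idea goes back to Helffer and Sjöstrand (1994). Here all orders are needed, with summable bounds.

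### Smoothing the thresholds

Let $\sigma^2=1/(4\kappa^2)$ and write $Z=V+\sigma\xi$, with $\xi$ standard normal and independent of $V$. The precision matrix of $V$ is $\Lambda=\Omega+\sigma^2\Omega^2+\sigma^4\Omega^3+\cdots\succeq\mathrm{Id}$. The weighted norm in Assumption 1 is submultiplicative, so $\Lambda-\Omega$ has weighted norm at most $1/3$.

Let $I_j$ be the interval of values of $Z_j$ that give the observed $X_j$. Define
$$p_j(v)=P(v+\sigma\xi_j\in I_j),\qquad\psi_j=-(\log p_j)',\qquad g_j=\dot p_j/p_j,$$
where the count is held fixed. Since $p_j$ is log-concave, $\psi_j'\ge0$. Differentiating the marginal probability gives
$$s_B=\mathrm E\Big\{-\tfrac12V^\top\dot\Lambda V+\sum_{j\in B}g_j(V_j)\ \Big|\ X_B\Big\}+\text{const}. \tag{10}$$

We claim that there is $K=K(\kappa)\ge1$ such that, with $M=K(1+|v|+|Z_j|)$,
$$|\psi_j(v)|\le M,\qquad|\psi_j^{(n)}(v)|\le K^nn!\ \ (n\ge1),\qquad|g_j^{(n)}(v)|\le\|s_j\|M^2K^nn!\ \ (n\ge0). \tag{11}$$

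Let $\zeta$ be $N(v,\sigma^2)$ conditioned on $I_j$, and let $m$ be its mode. Then $|m|\le|v|+|Z_j|$, and $|\zeta-m|$ is stochastically smaller than $\sigma|\xi_j|$. For complex $|u|\le\sigma/4$, it follows that $\mathrm E\,e^{u(\zeta-m)/\sigma^2}$ is within $1/2$ of one. Since
$$p_j(v+u)=p_j(v)\,e^{u(m-v)/\sigma^2-u^2/(2\sigma^2)}\,\mathrm E\,e^{u(\zeta-m)/\sigma^2},$$
Cauchy's estimate gives the bounds on $\psi_j$.

Next, view $s_j$ as a function of $Z_j$, whose density is $\phi_j$, and put $\omega(z)=\phi_j(z)^{-1}\int_{-\infty}^zs_j\phi_j$. Every finite threshold $\tau$ satisfies $\dot\tau=\omega(\tau)$. Assumption 3 and $\mathrm E\,s_j=0$ give $|\omega|\le C\|s_j\|(1+|z|)$ and $|\omega'|\le C\|s_j\|(1+z^2)$. Writing the boundary terms of $\dot p_j$ as an integral over $I_j$ gives
$$g_j(v+u)=\frac{\mathrm E\big[\{\omega'(\zeta)-\omega(\zeta)(\zeta-v-u)/\sigma^2\}\,e^{u(\zeta-m)/\sigma^2}\big]}{\mathrm E\,e^{u(\zeta-m)/\sigma^2}} .$$
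Cauchy's estimate completes the proof of (11).

### A linear estimate

Let $D(t)$ be diagonal and nonnegative, and let $u'=-(\Lambda+D)u+e$ with $u(0)=0$. Then
$$|u_j(t)|\le\sum_l\int_0^tG_{jl}(t-t')\,|e_l(t')|\,\mathrm dt'. \tag{12}$$
Here the kernel is nonnegative and does not depend on $D$. The matrix $G=\int_0^\infty G(t)\,\mathrm dt$ is symmetric, with row sums at most some $g=g(\kappa)\ge1$.

In case (a), let $\Lambda^\flat$ be $\Lambda$ with its off-diagonal entries replaced by $-|\Lambda_{jl}|$. Componentwise, $|u|'\le-\Lambda^\flat|u|+|e|$. So we may take $G(t)=e^{-t\Lambda^\flat}$, whose row sums are at most $e^{-2t/3}$.

In case (b), we use the device of Combes and Thomas (1973). Conjugating $\Lambda+D$ by $\operatorname{diag}_j(e^{\varrho(j,l)/(4\kappa)})$ changes it by a matrix of operator norm at most $(\kappa+1/3)/(4\kappa)\le1/2$. Since $\Lambda+D\succeq\mathrm{Id}$, we may take $G_{jl}(t)=e^{-t/2-\varrho(j,l)/(4\kappa)}$. The growth condition bounds the row sums.

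### The diffusion and its moments

For $\lambda\in[0,1]^d$ and a Brownian motion $\mathcal B$ independent of $Z$, let
$$\mathrm dV_j(t)=-\{(\Lambda V)_j+\lambda_j\psi_j(V_j)\}\,\mathrm dt+\sqrt2\,\mathrm d\mathcal B_j,\qquad V(0)=0 .$$
The noise is additive, so the paths are smooth in $\lambda$. Put
$$\Xi(\lambda)=-\tfrac12V(T)^\top\dot\Lambda V(T)+\sum_j\lambda_jg_j(V_j(T)).$$
If $\lambda=\mathbf 1_B$, strong convexity implies that, given $X$, the law of $V(T)$ tends to that of $V$ given $X_B$, in quadratic Wasserstein distance. By (10), (11) and Fatou's lemma,
$$\|D_As_B\|\le\sup_{T,\lambda}\|\partial_A\Xi(\lambda)\|, \tag{13}$$
where $\partial_A$ now acts on $\lambda$.

Let $M_j(t)=K(1+|V_j(t)|+|Z_j|)$. We claim that, for arbitrary times, and for indices of which none occurs more than three times,
$$\|M_{j_1}(t_1)\cdots M_{j_n}(t_n)\|\le C^n. \tag{14}$$

Let $\mathrm dO=-O\,\mathrm dt+\sqrt2\,\mathrm d\mathcal B$ with $O(0)=0$. Since $\psi_j$ is nondecreasing, (12) applies to $V-O$, with $e_j=O_j-(\Lambda O)_j-\lambda_j\psi_j(O_j)$. The matrices $G$ and $(|\Lambda_{jl}|)$ have bounded row and column sums. Hence
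$$\sum_iM_{j_i}(t_i)\le\sum_l\int(1+|O_l(t)|+|Z_l|)\,\mu_l(\mathrm dt),$$
for nonrandom measures whose masses satisfy $m_l\le C$ and $\sum m_l\le Cn$.

Bound the product in (14) by the exponential of this sum. The $O_l$ are independent with variance at most one, so Jensen's inequality gives $\mathrm E\exp(2\sum\int|O_l|\,\mathrm d\mu_l)\le\exp\{2\sum(m_l+m_l^2)\}$. Gaussian concentration gives the same bound for $\mathrm E\exp(2\sum m_l|Z_l|)$, because $\Sigma\preceq\mathrm{Id}$. This proves (14).

### Derivatives of the paths

Write $z^A=\prod_{i\in A}z_i$, and let $[z^A]$ extract a coefficient. Define polynomials $y_j(z)=\sum_{A\ne\emptyset}\gamma_j(A)z^A$ by
$$\gamma_j(A)=[z^A]\sum_lG_{jl}\frac{K^2y_l^2+z_l}{1-Ky_l}. \tag{15}$$
This is a recursion, since the right side involves only proper subsets of $A$.

Let $\langle M\rangle_A$ stand for any average of $\prod_{i\in A}M_i(t_i)$ under a nonrandom law of the times. We claim that
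$$|\partial_AV_j(t)|\le\gamma_j(A)\,\langle M\rangle_A. \tag{16}$$

By the chain rule, $u=\partial_AV$ solves the equation behind (12), with $D_{jj}=\lambda_j\psi_j'(V_j)$ and
$$-e_j=\lambda_j\sum_{\mathcal P\vdash A,\ |\mathcal P|\ge2}\psi_j^{(|\mathcal P|)}\prod_{A'\in\mathcal P}\partial_{A'}V_j+\mathbf 1\{j\in A\}\sum_{\mathcal P\vdash A\setminus\{j\}}\psi_j^{(|\mathcal P|)}\prod_{A'\in\mathcal P}\partial_{A'}V_j .$$
The sums run over set partitions. The empty partition contributes $\psi_j(V_j)$, which is bounded by $M_j$. Observe that
$$[z^A](Ky_j)^n=K^nn!\sum_{\mathcal P\vdash A,\ |\mathcal P|=n}\ \prod_{A'\in\mathcal P}\gamma_j(A').$$
A product of averages over disjoint sets is an average over their union, and $M_j\ge1$. So (11), (12) and induction on $|A|$ give (16).

Apply the same chain rule to $\Xi$. Each term carries at most two further factors of the form $M_j(T)$. By (13), (14) and (16),
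$$\|D_As_B\|\le C^{|A|}[z^A]\Theta,\qquad\Theta=\sum_{j,l}|\dot\Lambda_{jl}|(1+y_j)(1+y_l)+\sum_j\|s_j\|\frac{1+z_j}{1-Ky_j}. \tag{17}$$

### Summing over the sets

Put $\eta=1/(32gK^2)$ and $\delta=\eta/(4g)$. All the series above have nonnegative coefficients. If $0\le z_l\le\delta$ and $\max y_l\le\eta$, then (15) gives $y_j\le2g(K^2\eta^2+\delta)<\eta$. By continuity from $z=0$, we get $y_j(\delta\mathbf 1)\le\eta$.

In this range, the fraction in (15) has derivative at most $1/(2g)$ in $y_l$ and at most $2$ in $z_l$. So the Jacobian $\mathcal J$ of $y$ at $\delta\mathbf 1$ satisfies $0\le\mathcal J\le G\mathcal J/(2g)+2G$ entrywise. This gives $\|\mathcal J\|_{\mathrm{op}}\le4g$.

With $b_j=\sum_l|\dot\Lambda_{jl}|+\|s_j\|$, it follows that
$$\sum_i\Big(\sum_{A\ni i}\delta^{|A|}[z^A]\Theta\Big)^2\le|\nabla\Theta(\delta\mathbf 1)|^2\le C\sum_jb_j^2 .$$
If $\sum b_j^2\le C\|s\|^2$, the lemma follows from (17) by taking $\Gamma(A)$ proportional to $\delta^{|A|}[z^A]\Theta$.

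### A lower bound on the information

Since $\dot\Lambda=-\Lambda\dot\Sigma\Lambda$, Assumption 2 gives
$$\sum_jb_j^2\le C\sum_{j,l}\dot\Sigma_{jl}^2+2\sum_j\|s_j\|^2 .$$

For the second sum, take $f=\sum s_j$. Then $\mathrm E fs=\sum\|s_j\|^2$, and $\operatorname{Var}f\le\kappa\sum\|s_j\|^2$ by Lemma A.4. The Cauchy–Schwarz inequality gives $\sum\|s_j\|^2\le\kappa\|s\|^2$.

For the first sum, let $Y_j=\mathbf 1\{X_j\le x_j\}-F_j(x_j;\theta_0)$. Two applications of Lemma A.4 give $\operatorname{Var}\sum_{j<l}a_{jl}Y_jY_l\le2\kappa^2\sum_{j<l}a_{jl}^2$ for any array $a$. By duality,
$$\sum_{j<l}(\mathrm E\,Y_jY_ls)^2\le2\kappa^2\|s\|^2 .$$

Let $u_j=\Phi^{-1}(F_j(x_j))$, let $r_{jl}$ be the correlation of $Z_j$ and $Z_l$, and let $\phi_2$ be the bivariate normal density. Then $\operatorname{Cov}(Y_j,Y_l)=\int_0^{r_{jl}}\phi_2(u_j,u_l;r)\,\mathrm dr$, and its derivative is
$$\mathrm E\,Y_jY_ls=\phi_2(u_j,u_l;r_{jl})\,\dot r_{jl}+O\{|r_{jl}|(|\dot u_j|+|\dot u_l|)\}.$$
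By Assumptions 1 and 3, the $u_j$ are bounded and the $r_{jl}$ stay away from $\pm1$. The density factor is therefore bounded below. Moreover, $|\dot u_j|\le C\|s_j\|$ and $\sum_lr_{jl}^2\le\kappa^2$. Hence $\sum\dot\Sigma_{jl}^2\le\sum\dot r_{jl}^2\le C\|s\|^2$, which proves the lemma. □
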